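# On the Nonlinearity Needed for Global PID Regulation of Robot Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Zhu and Guo recently constructed a manipulator model that no classical PID controller with scalar gains can globally regulate. We determine how far this obstruction extends when the proportional, integral and derivative signals pass through nonlinear functions $P,S,D$. The functions are odd, monotone and of regular polynomial growth, with $P,D$ at least linear and $D$ subquadratic. The deciding quantity is
$$\Gamma(r)=\frac{rS(r)}{\sqrt{P(r)}\,D\big(\sqrt{P(r)}\big)}.$$
If $\Gamma$ is bounded, suitable scalar gains globally regulate every manipulator satisfying the standard structural assumptions. If $\Gamma(r)\to\infty$, one fixed five-bar robot, with two motors and only revolute joints, has an unbounded closed-loop solution for all positive gains and every setpoint. In particular, for two or more degrees of freedom and linear proportional and derivative terms, all such manipulators can be regulated with scalar gains if and only if the integrand $S$ is bounded.

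## 1. Introduction

PID feedback is the usual way to position a robot whose load is not accurately known. For the linear controller, stability has been proved on any prescribed bounded set of initial states, with gains depending on that set (Alvarez-Ramirez et al., 2000). Global results have relied on changing the controller. Arimoto (1995) and Kelly (1998) integrate a saturated function of the error, and Loría et al. (2000) postpone the start of integration.

Zhao, Zhu and Guo (2026a) showed that some change is unavoidable. Linear PID with scalar gains globally regulates every one-degree-of-freedom manipulator, but in higher dimensions there is a model on which all scalar gains fail. That model has a rotationally symmetric inertia matrix and, for positive gains, a circular closed-loop orbit. Its inertia is not periodic in the coordinates, so it does not describe a robot with revolute joints. The exact gain regions found later (Zhao et al., 2026b) require derivative bounds on the plant that Coriolis forces do not satisfy.

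Between these positive and negative results lies a quantitative question: how much nonlinearity does global regulation require? For instance, must the integrand saturate, or is logarithmic growth slow enough? Can a stiffer spring or stronger damping replace saturation? And does an actual mechanism need any of this?

We answer these questions by a growth criterion for the class of nonlinearities in Assumption 2 below. Theorem 1 proves that boundedness of $\Gamma$ suffices in every dimension. Theorem 2 constructs a five-bar robot on which all positive gains fail whenever $\Gamma\to\infty$. Together they settle the scalar-gain problem for $n\ge2$ whenever $\Gamma$ has a finite or infinite limit. For example, with linear proportional and derivative terms, integrating $\tanh e$ regulates this robot for suitable gains, whereas integrating $\operatorname{arsinh}e$ fails for all scalar gains. To our knowledge, the necessity of saturation was not previously known.

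Several ingredients come from earlier work.

- The ratio $\Gamma$ is suggested by the force and power balances on the circular orbit of Zhao et al. (2026a).
- Normalized cross terms in Lyapunov functions appear in Tomei (1991) and Kelly (1998).
- Singular mass limits were used to prove chaos in linkages by Hunt and MacKay (2003) and Kourganoff (2016). The free five-bar linkage was studied by Magalhães and Pollicott (2013).
- Selecting a chaotic itinerary to steer slow variables is the mechanism of Mather acceleration; see Gelfreich and Turaev (2008) and Brännström and Gelfreich (2008). We implement it, in the presence of damping, by the shooting principle of Ważewski (1947).

### Notation

The Euclidean inner product and norm are $x\cdot y$ and $|x|$. Scalar functions act on vectors componentwise. We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$, and $a\asymp b$ if also $b\lesssim a$. Each proof specifies what these constants may depend on.

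## 2. Problem Formulation

The manipulator dynamics are
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\qquad q\in\mathbb R^n. \tag{1}$$
We use the structural hypotheses of Zhao et al. (2026a).

**Assumption 1.** There are $m_0,m_1,L_c,L_g>0$ such that:

- $m_0I\le M(q)\le m_1I$, and $\dot M-2C$ is skew-symmetric;
- $\|C(q,v)\|\le L_c|v|$ and $C(q,v)w=C(q,w)v$;
- $g=\nabla U$, where $U\in C^2$ and $\|\nabla^2U\|\le L_g$.

For a setpoint $q_d$ and error $e=q_d-q$, the controller is
$$\tau=K_pP(e)+K_i\xi+K_dD(\dot e),\qquad \dot\xi=S(e). \tag{2}$$
The gains are *scalar* if $(K_p,K_i,K_d)=(k_pI,k_iI,k_dI)$.

**Assumption 2.** The functions $P,S,D\in C^1(\mathbb R)$ are odd and have derivative $1$ at zero. For some $N\ge2$ and all $r>0$,
$$P\le rP'\le NP,\qquad 0\le rS'\le NS,\qquad D\le rD'\le 2D .$$
Moreover, $D(r)/r^2\to0$ as $r\to\infty$.

Classical PID is the case $P(r)=S(r)=D(r)=r$. Under Assumption 2, the ratios $P(r)/r$ and $D(r)/r$ are nondecreasing and at least $1$, while $D(r)/r^2$ is nonincreasing. Each $f\in\{P,S,D\}$ satisfies
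$$f(\lambda r)\le\lambda^Nf(r)\ \ (\lambda\ge1),\qquad |f(x)|\asymp f(|x|),\qquad x\cdot f(x)\asymp|x|f(|x|).$$

**Definition 1.** Gains are *admissible* for a manipulator if, for every $q_d$ and every $(q(0),\dot q(0),\xi(0))$, the solution of (1)–(2) exists for all $t\ge0$ and satisfies $e(t)\to0$, $\dot e(t)\to0$.

We relate the existence of admissible gains to
$$\Gamma(r)=\frac{rS(r)}{\sqrt{P(r)}\,D\big(\sqrt{P(r)}\big)},\qquad r\ge1. \tag{3}$$

## 3. The Main Results

### 3.1 Existence of admissible gains when $\Gamma$ is bounded

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Gamma$ be bounded. For any $k_p>L_g$ and $k_d>0$, there is $\bar k>0$ such that the scalar gains $(k_p,k_i,k_d)$ are admissible whenever $0<k_i<\bar k$. For each setpoint, the closed-loop equilibrium is globally asymptotically stable. The number $\bar k$ depends only on $n,k_p,k_d,P,S,D$ and the constants in Assumption 1.*

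**Remark 1.** For linear $P,D$ and bounded $S$, this is a result of the type proved by Kelly (1998). Theorem 1 also allows unbounded integrands.

The intuition for (3) is as follows. At error $r$, Coriolis forces can balance the proportional torque once the speed reaches order $\sqrt{P(r)}$. The denominator of $\Gamma$ is the power dissipated at that speed. The numerator is the rate at which the integrator adds to the closed-loop energy.

### 3.2 Impossibility of global regulation when $\Gamma$ diverges

A planar five-bar robot has two motor-driven cranks, joined by two couplers whose common joint carries the payload. Its coordinates are the two crank angles.

**Theorem 2.** *There is a five-bar robot, with links of positive mass and satisfying Assumption 1, that has the following property. Let $P,S,D$ satisfy Assumption 2 and $\Gamma(r)\to\infty$. Let $K_i$ be invertible, and suppose that either*

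*(a) $K_p$ and $K_d$ are diagonal, and $K_d$ is positive definite; or*

*(b) $P$ and $D$ are linear, $K_p$ is arbitrary, and $K_d+K_d^\top$ is positive definite.*

*Then for every setpoint there is a solution along which $e$ is unbounded and $|\dot e|\to\infty$ as $t$ approaches the end of its interval of existence. If $D$ is linear, this solution exists for all $t\ge0$.*

*The same holds for every Lagrangian system with smooth $2\pi$-periodic inertia and potential whose inertia is sufficiently $C^2$-close to that of this robot.*

**Corollary 1.** *Let $n\ge2$, let Assumption 2 hold, and suppose that $\Gamma(r)$ has a limit in $[0,\infty]$. Every $n$-degree-of-freedom manipulator satisfying Assumption 1 has admissible scalar gains $(k_p,k_i,k_d)\in\mathbb R^3$ if and only if this limit is finite.*

**Remark 2.** If $P$ and $D$ are linear, then $\Gamma=S$ is monotone, and the criterion says exactly that $S$ is bounded.

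More generally, suppose $P\sim r^a$, $D\sim r^b$ and $S\sim r^c$ at infinity, where $a\ge1$, $1\le b<2$ and $c\ge0$. The criterion becomes
$$2(c+1)\le a(b+1).$$
With a linear integrator and linear damping, the least sufficient exponent of the spring is therefore $a=2$. With linear proportional and integral terms, no damping law allowed by Assumption 2 suffices.

**Remark 3.** Theorem 2 strengthens the counterexample of Zhao et al. (2026a) even for linear PID, because the plant is a revolute mechanism. Case (b) also answers their question on matrix gains negatively, for invertible $K_i$ and positive definite $K_d+K_d^\top$. Their one-degree-of-freedom theorem shows that Corollary 1 fails for $n=1$.

**Remark 4.** As in that paper, errors are measured in $\mathbb R^n$, so the solutions in Theorem 2 make many revolutions. We do not claim that their initial states have positive measure. The robot has sufficiently long couplers and sufficiently light links; we give no numerical thresholds for these parameters.

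## 4. Proof of the Main Results

### 4.1 Proof of Theorem 1

Let $0<k_i\le1$. Implied constants depend only on the data listed in the theorem, and not on $k_i$.

*Step 1: Coordinates relative to the instantaneous equilibrium.*

Put $x=q-q_d$, $v=\dot q$, $\eta=g(q_d)-k_i\xi$, and
$$W(x)=k_p\sum_j\int_0^{x_j}P(t)\,dt+U(q_d+x)-U(q_d)-g(q_d)\cdot x .$$
Let $F=\nabla W(x)+\eta$. Since $\dot M=C+C^\top$, the closed loop is
$$\frac{d}{dt}(Mv)=C^\top v-F-k_dD(v),\qquad \dot\eta=k_iS(x). \tag{4}$$

Because $P'\ge1$, we have $\nabla^2W\ge(k_p-L_g)\operatorname{diag}P'(x_j)$. Superadditivity of $P$ on $[0,\infty)$ gives $|P(a)-P(b)|\ge P(|a-b|/2)$ for all real $a,b$. Hence
$$(\nabla W(x)-\nabla W(y))\cdot(x-y)\gtrsim|x-y|P(|x-y|). \tag{5}$$
Also, $|\nabla W(x)|\asymp P(|x|)$ and $\|\nabla^2W(x)\|\lesssim P(|x|)/|x|$.

Let $x_*(\eta)$ be the unique solution of $\nabla W(x_*)=-\eta$. The function $W^*(\eta)=-W(x_*)-\eta\cdot x_*$ has gradient $-x_*$. Define
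$$r=|x|+|x_*|,\qquad \rho=|\nabla W(x)|+|\eta|\asymp P(r),\qquad u=|F|/\rho\in[0,1].$$

*Step 2: The Lyapunov function.*

Set
$$V_0=\tfrac12v\cdot Mv+W(x)+\eta\cdot x+2W^*(\eta).$$
Integrating (5) gives $W(x)+\eta\cdot x+W^*\gtrsim|x-x_*|P(|x-x_*|)$. Adding the same inequality at $x=0$ yields $V_0\gtrsim|v|^2+r\rho$. Along solutions,
$$\dot V_0=-k_d\,v\cdot D(v)-k_i\,x\cdot S(x)+2k_i(x-x_*)\cdot S(x). \tag{6}$$

Define
$$z(\rho)=\begin{cases}\rho,&\rho\le1,\\ D(\sqrt\rho)/\big(D(1)\sqrt\rho\big),&\rho\ge1,\end{cases}\qquad Z=\frac{z(\rho)}{\rho^2}|F|F,$$
with $Z=0$ at $\rho=0$. Then $z\le\min\{\rho,\sqrt\rho\}$, $0\le\rho z'\le z$, and $Z$ is locally Lipschitz. Since $|Z|^2\le z^2\lesssim r\rho$, the function
$$V=V_0+\delta\,Z\cdot Mv$$
is positive definite and proper for small $\delta>0$.

Boundedness of $\Gamma$ is used in the form
$$rS(r)\lesssim\rho z. \tag{7}$$
This holds for small $r$ as well, where both sides are comparable to $r^2$.

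*Step 3: The derivative of $V$.*

Write
$$\mathcal D=|v|D(|v|)\ge|v|^2,\qquad \mathcal S=|x|S(|x|),\qquad \mathcal A=F\cdot Z=u^3\rho z .$$
Almost everywhere along a nonconstant solution,
$$|\dot Z|\lesssim\frac{uz}{\rho}\big(|\dot F|+|\dot\rho|\big)\lesssim uz\Big(\frac{|v|}{r}+\frac{k_iS(|x|)}{\rho}\Big).$$
By (4), it follows that $\frac d{dt}(Z\cdot Mv)+\mathcal A\lesssim E_1+E_2$, where
$$E_1=uz(1+r^{-1})|v|^2+u^2zD(|v|),\qquad E_2=k_i\frac z\rho|v|S(|x|).$$

For any $0<\theta<1$, we claim that $E_1\lesssim\theta\mathcal A+\mathcal D/\theta$.

- If $\rho\le1$, then $z=\rho\asymp r$, so the first term of $E_1$ is $\lesssim|v|^2$. The second is at most $\mathcal D/\theta$ when $|v|\ge\theta u\rho$, and is $\lesssim\theta\mathcal A$ otherwise.
- If $\rho\ge1$ and $|v|\le\theta u\sqrt\rho$, then $r\gtrsim1$, $|v|^2\le\theta u^2\rho$ and $D(|v|)\lesssim\theta u\rho$. Thus $E_1\lesssim\theta\mathcal A$.
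- If $\rho\ge1$ and $|v|>\theta u\sqrt\rho$, then $r\gtrsim1$ and $\theta uz\le\min\{|v|,D(|v|)/|v|\}$. Thus $E_1\lesssim\mathcal D/\theta$.

Next, $E_2\lesssim k_i(\mathcal D+\mathcal S)$.

- If $|x|\le1$, use $z\le\rho$ and $S(|x|)^2\lesssim\mathcal S$.
- If $|x|\ge1$ and $|v|\le\sqrt\rho$, use $z|v|\le\rho$.
- If $|x|\ge1$ and $|v|\ge\sqrt\rho$, then (7) gives $E_2\lesssim k_iz^2|v|$, and $z\le\min\{|v|,D(|v|)/|v|\}$.

Finally, there is a constant $c$ such that
$$2(x-x_*)\cdot S(x)\le\tfrac12x\cdot S(x)+c\mathcal A .$$
This is immediate when $|x-x_*|$ is at most a small fixed multiple of $|x|$. Otherwise $|x-x_*|\gtrsim r$, so (5) gives $u\gtrsim1$, and (7) applies.

Choose $\theta$, then $\delta$, then $\bar k$ sufficiently small. For $0<k_i<\bar k$, these estimates and (6) give
$$-\dot V\gtrsim\mathcal D+\delta\mathcal A+k_i\mathcal S .$$
The right side is continuous and vanishes only at $(x,v,\eta)=0$. Global asymptotic stability follows. $\square$

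### 4.2 Proof of Theorem 2

*Step 1: Construction of the robot.*

Let $\mathbf a_1,\mathbf a_2$ be unit vectors in a vertical plane, making the angle $\alpha=\pi/10$. Crank $j$ is balanced about its pivot $-L\mathbf a_j$ and has moment of inertia $\varepsilon^2$. Its arm is the unit vector $\mathbf u_j=\cos q_j\,\mathbf a_j+\sin q_j\,\mathbf a_j^\perp$. Couplers of length $L$ join the crank ends to a point $X$, which carries the mass $\sin^2\alpha$. The loop equations are
$$\mathbf a_j\cdot X=\cos q_j-\frac{|X-\mathbf u_j|^2}{2L},\qquad j=1,2 .$$
For large $L$, the implicit function theorem gives a smooth periodic assembly $X(q)$. As $L\to\infty$, it converges with all derivatives to the solution of $\mathbf a_j\cdot X=\cos q_j$.

Taking $L$ large, and then the couplers light, makes $M$ arbitrarily $C^2$-close to the metric
$$G_\varepsilon=\varepsilon^2|dq|^2+dy_1^2+dy_2^2-2\cos\alpha\,dy_1dy_2,\qquad y_j=\cos q_j . \tag{8}$$
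In particular, we can arrange
$$(1-\varepsilon)G_\varepsilon<M<(1+\varepsilon)G_\varepsilon,\qquad |\mathcal K-\mathcal K_\varepsilon|<\varepsilon^4, \tag{9}$$
where $\mathcal K,\mathcal K_\varepsilon$ are the Gaussian curvatures of $M,G_\varepsilon$. Condition (9) is $C^2$-open. Since $M$ and $U$ are smooth and periodic, Assumption 1 holds with $C$ given by the Christoffel symbols.

Arclength $s$, speed $w=(\dot q\cdot M\dot q)^{1/2}$ and geodesic curvature will refer to $M$. A *walk* is a sequence $T_0,T_1,\dots$ in $(\pi,0)+2\pi\mathbb Z^2$ with $|T_{j+1}-T_j|=2\pi$. Backtracking is allowed.

By Lemma 1 below, for small $\varepsilon$ the metric $M$ has the following **channel property**. There are $\delta,\kappa>0$ such that every walk has a *channel*: an immersed half-strip with coordinates $\sigma\ge0$, $|b|\le\delta$. Any regular $C^2$ curve that starts at $\sigma=0$ with $db/d\sigma=0$, and has geodesic curvature at most $\kappa$ in absolute value, satisfies:

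**(C1)** Until it first meets a wall $b=\pm\delta$, there is a Lipschitz function $h(s)$ with
$$h(0)=0,\qquad dh/ds\asymp1,\qquad |q(s)-T_{\lfloor h(s)\rfloor}|\lesssim1 .$$
The constants do not depend on the walk.

**(C2)** On first meeting a wall, the curve immediately leaves the channel through that wall.

Fix the robot, the controller and $q_d$. Put $x=q-q_d$, $v=\dot q$ and $f=K_i\xi$, so that
$$\tau=f-K_pP(x)-K_dD(v),\qquad \dot f=-K_iS(x).$$
We design a walk that alternately lingers, letting $f$ build up, and runs outward under the action of $f$.

Constants in $\lesssim$ and $\asymp$ now depend only on the robot and the controller. We will choose further constants in the order
$$\beta,\ \theta,\ B,\ \mu_s,\ B_1,\ \lambda,\ \mu_f,\ \Omega,\ \Lambda,\ R_0 .$$
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $R_0\to\infty$ with all preceding constants fixed. They are uniform in the index $k$ below.

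*Step 2: Choice of the walk.*

Define
$$R_k=\lambda^kR_0,\qquad w_kD(w_k)=R_kS(R_k),\qquad A_k=\frac{w_k^2}{\Lambda},\qquad \ell_k=\frac{A_k}{D(w_k)} .$$
These definitions and Assumption 2 give
$$\frac{\ell_kR_kS(R_k)}{w_k}=A_k,\qquad \lambda^{2/3}\le\frac{A_{k+1}}{A_k}\le\lambda^{N+1}. \tag{10}$$
Also $D(w_k)\to\infty$, and $\ell_k\to\infty$ because $D$ is subquadratic. The hypothesis $\Gamma\to\infty$ gives
$$P(R_k)=o(w_k^2). \tag{11}$$

Consider the eight unit vectors $p$ with polar angles $\pi/8+j\pi/4$. Both coordinates of $S(Rp)/S(R)$ have absolute values in $[\sin^N(\pi/8),1]$. Hence $|K_iS(Rp)|\asymp S(R)$. Moreover, the unit vectors
$$n(R,p)=-K_iS(Rp)/|K_iS(Rp)|$$
belonging to directions $p$ in different quadrants are separated uniformly in $R$.

Any unit vector lies within angle $3\pi/8$ of three consecutive directions $p$, and these three occupy two quadrants. We can therefore choose $p_k$ inductively so that $n_k=n(R_k,p_k)$ satisfies
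$$n_k\cdot p_{k+1}\ge\beta,\qquad |n_k+n_{k+1}|\ge2\beta .$$
Here $\beta\in(0,1)$ depends only on $K_i$ and $N$. Let $\omega_0=n_0$, and let $\omega_{k+1}$ be the unit vector along $n_k+n_{k+1}$. Then
$$n_k\cdot\omega_k\ge\beta,\qquad n_k\cdot\omega_{k+1}\ge\beta. \tag{12}$$
Using $rS'\le NS$, fix a small $\theta>0$ such that
$$\left|\frac{-K_iS(x)}{|K_iS(R_kp_k)|}-n_k\right|\le\frac\beta4\quad\text{whenever }|x-R_kp_k|\le2\theta R_k. \tag{13}$$

We form an infinite polygon whose *stage* $k$ has two legs:

- a *slow leg* from $R_kp_k$ to $R_k(p_k+\theta\omega_k)$, with parameter $\mu=\mu_s\ge1$;
- a *fast leg* from there to $R_{k+1}p_{k+1}$, with parameter $\mu=\mu_f\le1$.

For large $\lambda$, the direction $\omega_k'$ of the fast leg satisfies $n_k\cdot\omega_k'\ge3\beta/4$.

Mark consecutive points $\bar x_0,\bar x_1,\dots$ on the polygon, including its vertices, with spacing $\asymp1/(\mu\ell_k)$ on each leg. For large $R_0$ the spacing is at most $1$. Let $T_0$ be a lattice point nearest to $q_d+\bar x_0$, and let $T_{j+1}$ be a neighbor of $T_j$ nearest to $q_d+\bar x_{j+1}$. Such a step reduces any sufficiently large distance by more than $4$. Hence $|T_j-q_d-\bar x_j|\lesssim1$.

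*Step 3: The energy balance in the channel.*

For each $b_0\in[-\delta,\delta]$, start a closed-loop solution in the channel of this walk with
$$\sigma=0,\quad b=b_0,\quad db/d\sigma=0,\quad w=w_0,\quad f=A_0n_0 .$$
While (C1) applies, interpolate the points $\bar x_j$ linearly and evaluate at $h(s)$. This gives a point $\bar x(s)$ on the polygon with $|x-\bar x|\lesssim1$. On a leg with direction $\omega$, the derivative $d\bar x/ds$ is a positive multiple of $\omega$, and
$$\left|\frac{d\bar x}{ds}\right|\asymp\frac1{\mu\ell_k}=\frac{D(w_k)}{\mu A_k}. \tag{14}$$

We work on the maximal initial interval on which the solution stays in the channel, has geodesic curvature at most $\kappa$, and satisfies in each stage $k$ the provisional bounds
$$w_k/\Omega\le w\le\Omega w_k,\qquad |f|\le\Omega A_k. \tag{15}$$
On this interval, (11) shows that the geodesic curvature is
$$\lesssim|\tau-g|/w^2\lesssim\Omega^3/\Lambda+o(1).$$
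It is therefore strictly less than $\kappa$ for large $\Lambda$ and $R_0$. Step 4 will show that (15) is strict as well.

In case (a), let $\Phi=\mathcal P(x)-\mathcal P(\bar x)$, where $\nabla\mathcal P=K_pP$. In case (b), let $\Phi=(K_p\bar x)\cdot(x-\bar x)$. In both cases,
$$\Phi=O(P(R_k)),\qquad \frac{d\Phi}{ds}=K_pP(x)\cdot\frac{dx}{ds}+O\Big(1+\frac{P(R_k)}{\ell_k}\Big).$$
Define the corrected kinetic energy
$$H=\tfrac12w^2+\Phi-f\cdot(x-\bar x),\qquad Y=\sqrt H/w_k .$$
For large $\Lambda$ and $R_0$, (11) and (15) give $w^2/4\le H\le w^2$, that is, $Y\le w/w_k\le2Y$.

Differentiate $H$ using $d(w^2/2)/ds=(\tau-g)\cdot dx/ds$. Gravity is bounded, $P(R_k)/\ell_k=o(D(w_k))$ by (11), and $|df/ds|=O(D(w_k)/R_k)$. We obtain
$$\frac{dH}{ds}=f\cdot\frac{d\bar x}{ds}-\frac{v\cdot K_dD(v)}{w}+o(D(w_k)). \tag{16}$$
The damping term in (16) is $\asymp D(w)$. Since $D(r)/r$ is nondecreasing, (14) and (16) yield $c_0\in(0,1/2)$, depending only on the robot and controller, with the following properties. For each fixed $a>0$ and large $R_0$:

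**(R1)** If $f\cdot\omega\ge aA_k$, then $H$ increases whenever $Y\le c_0\min\{1,a/\mu\}$.

**(R2)** If $|f|\le aA_k$, then $H$ decreases whenever $Y\ge c_0^{-1}\max\{1,a/\mu\}$.

In both cases the rate is at least a fixed multiple of $D(w_k)$, while $H=O(w_k^2)$. So, as long as the relevant bound on $f$ holds on a leg, $Y$ reaches the other side of the threshold within arclength $O(\ell_k)$ and stays there. We call this initial part a *transient*. It occupies a fraction $o(1)$ of the leg, and by (10) it changes $f$ by $o(A_k)$.

*Step 4: Induction over the stages.*

We prove that at the start of stage $k$,
$$f\cdot\omega_k\ge\lambda^{-N-1}A_k,\qquad |f|\le A_k,\qquad 3/\Omega\le Y\le\Omega/3. \tag{17}$$
This holds for $k=0$ if $\Omega\ge6$. Assume it for $k$, let $f_0$ be the value of $f$ at that time, and put $B=8/\beta$.

On the slow leg, (13) gives
$$f=f_0+\Theta(n_k+\zeta),\qquad |\zeta|\le\beta/4,\qquad \frac{d\Theta}{ds}\asymp\frac{S(R_k)}{w},$$
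where $\Theta$ starts at zero. By (12),
$$f\cdot\omega_k\ge f_0\cdot\omega_k+\tfrac34\beta\Theta .$$
Traversing this leg takes arclength $\asymp\mu_s\ell_k\theta R_k$.

Suppose the leg is completed with $\Theta\le BA_k$. Then $|f|\le2BA_k$ throughout. If $\mu_s\ge2B$, (R2) gives $w\lesssim w_k$ after the transient. By (10), the final value of $\Theta$ is then $\gtrsim\mu_s\theta A_k$. We fix $\mu_s$ so large that this is a contradiction.

Once $\Theta\ge BA_k$, we have $f\cdot\omega_k\ge A_k$. By (R1), $w\gtrsim w_k/\mu_s$ after a further transient, so the remaining increase of $\Theta$ is $\lesssim\mu_s^2A_k$. Thus $\Theta\le B_1A_k$ throughout the leg, and at its end
$$BA_k\le\Theta\le B_1A_k. \tag{18}$$
The constant $B_1\ge B$ does not depend on $\lambda,\mu_f,\Omega,\Lambda$. We may therefore fix $\lambda$ large enough for Step 2 and for $\lambda^{2/3}\ge2B_1$.

On the fast leg, keep $\Theta$ at its value in (18). As long as $f$ has changed by at most $A_k$ on this leg,
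$$f=\Theta(n_k+\zeta'),\qquad |\zeta'|\le\beta/4+2/B=\beta/2. \tag{19}$$
Hence $f\cdot\omega_k'\ge\beta\Theta/4\ge2A_k$, and (R1) gives $w\gtrsim w_k$ after the transient. The change of $f$ is therefore
$$\lesssim\frac{\mu_f\ell_kR_{k+1}S(R_{k+1})}{w_k}+o(A_k)\le\mu_f\lambda^{N+1}A_k+o(A_k).$$
Fix $\mu_f$ so small that this change is less than $A_k$. Then (19) holds throughout the leg. At its end, (10) and (12) give
$$f\cdot\omega_{k+1}\ge\beta\Theta/2\ge\lambda^{-N-1}A_{k+1},\qquad |f|\le2B_1A_k\le A_{k+1}.$$

It remains to bound $Y$. Throughout the stage we have shown that $f\cdot\omega\ge\lambda^{-N-1}A_k$ and $|f|\le2B_1A_k$. Choose $\Omega_0\ge2B_1$ so that the corresponding thresholds in (R1) and (R2), for both values of $\mu$, lie in $[1/\Omega_0,\Omega_0]$. Set $\Omega=3\lambda^{N+1}\Omega_0$.

Then $Y$ cannot leave $[3/\Omega,\Omega/3]$ during the stage, so all inequalities in (15) are strict. At the end of the stage, $Y\in[1/\Omega_0,\Omega_0]$. By (10), this gives the last part of (17) for $k+1$. We now fix $\Lambda$, and then $R_0$, large enough for all the estimates above.

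Within each stage the state is bounded and the speed is bounded away from zero. Consequently, each of our solutions either meets a wall or completes every stage.

*Step 5: A solution that never leaves the channel.*

Let $I_\pm$ be the set of $b_0\in[-\delta,\delta]$ whose solution first meets the wall $b=\pm\delta$. These sets are disjoint, and $\pm\delta\in I_\pm$. By (C2) and continuous dependence on initial data, both are relatively open. Since the interval is connected, some $b_0$ belongs to neither.

The corresponding solution completes every stage. It passes within a bounded distance of each point $R_kp_k$, and its speed in stage $k$ is at least $w_k/\Omega\to\infty$. If $D$ is linear, (18) shows that stage $k$ lasts a time $\gtrsim A_k/S(R_k)=R_k/\Lambda$, so the solution exists for all $t\ge0$. $\square$

**Lemma 1.** *For sufficiently small $\varepsilon$, every smooth $2\pi$-periodic metric $M$ satisfying (9) has the channel property.*

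*Proof.* Extend the given walk arbitrarily to $j\in\mathbb Z$. All constants below are independent of the walk.

*(i) A path on the limiting surface.* At $\varepsilon=0$, formula (8) turns each square of the grid $\pi\mathbb Z^2$ into a flat rhombus with side $2$ and acute angle $\alpha$. The plane becomes a flat surface with cone points. Grid points with $y_1y_2=-1$ have total angle $4\alpha$; call them *tips*. Those with $y_1y_2=1$ have total angle $4\pi-4\alpha$; call them *saddles*. Each $T_j$ is a tip, and $V_j=(T_{j-1}+T_j)/2$ is a saddle.

We can pass counterclockwise around $T_j$ from $V_j$ to $V_{j+1}$ through $m\in\{3,4,5,6\}$ rhombi, because these numbers cover all residues modulo $4$. Unfold the halves of these rhombi adjacent to $T_j$. They form a convex fan of angle $m\alpha<\pi$. Let $\chi_j$ be the straight chord from $V_j$ to $V_{j+1}$ in this fan.

The chord has length $4\sin(m\alpha/2)\in(1,4)$ and no cone point in its interior. It meets rhombus edges only at distance at least
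$$2\cos3\alpha>1 \tag{20}$$
from their tip ends.

At $V_j$, the edges toward $T_{j-1}$ and $T_j$ are separated by the angle $2\pi-2\alpha$ on both sides. The chords $\chi_{j-1}$ and $\chi_j$ deviate from these edges by at most $(\pi-3\alpha)/2$. Thus the two chords make an angle of at least $\pi+\alpha$ on both sides.

*(ii) A nearby geodesic of $M$.* Form an abstract surface $\Sigma$ from separate copies of the cone discs of radius $1/10$ about the $V_j$, joined by thin strips along the $\chi_j$. Take the strips so thin that they avoid cone points and attach along arcs subtending less than $\alpha/2$. Pull all metrics back to $\Sigma$.

The two attaching arcs of each disc are separated by more than $\pi$ on both sides. A $G_0$-shortest path crossing the disc therefore passes through its center. Between successive centers, the chord is the unique shortest path. Hence every $G_0$-shortest path from strip $j-1$ to strip $j+1$ contains $\chi_j$.

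On bounded pieces of $\Sigma$, the $G_\varepsilon$-distances decrease to the $G_0$-distance. Indeed, a path that is polygonal in the rhombi has finite Euclidean length in $q$, and its $G_\varepsilon$-length exceeds its $G_0$-length by at most $\varepsilon$ times that length. The convergence is uniform by Dini's theorem. By (9), the $M$-distances converge uniformly too.

Let $\gamma$ be an $M$-shortest path in $\Sigma$ from $V_{-J}$ to $V_J$, with unit speed. Its subarcs from strip $j-1$ to strip $j+1$ have bounded length. Up to translation, only finitely many pieces of $\Sigma$ of any bounded size occur. By the Arzelà–Ascoli theorem, every sequence of such subarcs with $\varepsilon\to0$ has a subsequence converging, in the arclength parameter, to a $G_0$-shortest path.

Consequently, for any small $\nu>0$ and all sufficiently small $\varepsilon$, independently of $J$ and the walk, there are times $\sigma_j$, for $|j|\le J-2$, such that:

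- $1\le\sigma_{j+1}-\sigma_j\le4$;
- $\gamma(\sigma_j)$ is within $G_0$-distance $\nu$ of $V_j$;
- $\gamma([\sigma_j,\sigma_{j+1}])$ is within $G_0$-distance $\nu$ of $\chi_j$.

These arcs avoid $\partial\Sigma$, so they form a geodesic of $M$. Normalize $\sigma_0=0$ and let $J\to\infty$ along a subsequence. We obtain a complete geodesic $\gamma$ with these three properties for all $j$.

*(iii) Curvature along the geodesic.* Put $dr_j=(\varepsilon^2+\sin^2q_j)^{1/2}dq_j$. Then $G_\varepsilon=dr_1^2+dr_2^2+2\cos\vartheta\,dr_1dr_2$, where
$$\cos\vartheta=-\cos\alpha\prod_{j=1}^2\frac{\sin q_j}{(\varepsilon^2+\sin^2q_j)^{1/2}} .$$
A metric of this form has curvature $-\partial_{r_1}\partial_{r_2}\vartheta/\sin\vartheta$. This gives
$$\mathcal K_\varepsilon=-\frac{\varepsilon^4\cos\alpha\;y_1y_2}{(\det G_\varepsilon)^2},\qquad \det G_\varepsilon\ge\sin^2\alpha\,(1-y_1^2)(1-y_2^2).$$

The set where $y_1y_2\le0$ and the last expression vanishes consists of the half-edges adjacent to tips. By (20), the chords avoid this set. Hence, for small $\nu$, (9) gives
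$$\mathcal K(\gamma(\sigma))\le c_1\varepsilon^4\quad\text{for all }\sigma .$$
For $|\sigma-\sigma_j|\le\nu$, the point $\gamma(\sigma)$ is within $3\nu$ of a saddle. There $1-y_i^2\lesssim\nu$, so $\det G_\varepsilon\lesssim\nu^2$ when $\varepsilon^2\le\nu$. Thus
$$\mathcal K(\gamma(\sigma))\le-c_2\varepsilon^4\nu^{-4}\quad\text{for }|\sigma-\sigma_j|\le\nu .$$
The positive constants $c_1,c_2$ do not depend on $\nu$ or $\varepsilon$.

Take the function equal to $(c_1+1)(\sigma-\sigma_j)(\sigma_{j+1}-\sigma)$ on each $[\sigma_j,\sigma_{j+1}]$, and mollify it at scale $\nu$. The result $\psi$ satisfies $0\le\psi\le4(c_1+1)$. Its second derivative is $-2(c_1+1)$ outside the intervals $|\sigma-\sigma_j|\le\nu$, and is $\lesssim1/\nu$ on them.

Fix $\nu$ small, and then $\varepsilon$ small. The function $\varphi=1+\varepsilon^4\psi$ has bounded first and second derivatives, and the two curvature bounds give
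$$1\le\varphi\le2,\qquad \varphi''+\mathcal K(\gamma)\varphi\le-\varepsilon^4. \tag{21}$$

*(iv) The channel.* From now on, constants may depend on $M$ and $\varepsilon$. In Fermi coordinates $(\sigma,y)$ along $\gamma$, the metric is
$$dy^2+\big(1-\tfrac12\mathcal K(\gamma)y^2+O(|y|^3)\big)^2d\sigma^2 .$$
A graph $y(\sigma)$ with small $y,y'$ and geodesic curvature at most $\kappa$ satisfies
$$y''=-\mathcal K(\gamma)y+O(y^2+y'^2+\kappa).$$
The constants are uniform because $M$ is periodic. Put $y=\varphi b$, and define the channel by $\sigma\ge0$, $|b|\le\delta$. Then
$$(\varphi^2b')'=a(\sigma)b+O(b^2+b'^2+\kappa), \tag{22}$$
where $a=-\varphi(\varphi''+\mathcal K(\gamma)\varphi)$ is bounded and at least $\varepsilon^4$ by (21).

Take $\kappa=\delta^{3/2}$ with $\delta$ small. While $|b|\le\delta$ and $|b'|\le\delta^{3/4}$, the right side of (22) is $O(\delta)$. Suppose $|b'|$, starting from zero, reached $\delta^{3/4}$. Then $|b'|\gtrsim\delta^{3/4}$ on a preceding interval of length $\gtrsim\delta^{-1/4}$. On that interval $b$ would change by $\gtrsim\delta^{1/2}$, which exceeds $2\delta$ for small $\delta$.

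The curve therefore remains a graph with $d\sigma/ds\asymp1$ until it meets a wall. Taking $h$ piecewise linear in $\sigma$, with value $j$ at $\sigma_j$, proves (C1).

At the first contact with a wall, $bb'\ge0$. If $b'\ne0$, the curve crosses the wall. If $b'=0$, then (22) gives $bb''>0$, since $\varepsilon^4\delta$ dominates $O(\delta^{3/2})$. This proves (C2). $\square$

### 4.3 Proof of Corollary 1

If the limit is finite, apply Theorem 1. If it is infinite, take the robot of Theorem 2 together with $n-2$ independent flywheels. Under scalar gains these subsystems are decoupled, so it suffices to consider the five-bar robot.

Suppose some scalar gains are admissible. As in Lemma 2 of Zhao et al. (2026a), integrate $\frac d{dt}(M\dot q)=C^\top\dot q+\tau-g$ over $[t,t+1]$. Since $e,\dot e,\dot\xi\to0$, every solution satisfies
$$k_i\xi(t)\to g(q_d). \tag{23}$$

**Case 1: $k_i=0$.** The robot moves in a vertical plane, so some setpoint has $g(q_d)\ne0$. This contradicts (23).

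**Case 2: $k_i\ne0$ and $k_d\le0$.** By (23), all solutions converge to one point. In the coordinates $(q,M\dot q,\xi)$, the closed-loop vector field has divergence
$$-k_d\sum_jD'(\dot q_j)(M^{-1})_{jj}\ge0 .$$
The flow therefore does not decrease volume. By Egorov's theorem, however, the convergence at integer times is uniform on some set of positive volume. The volumes of its images tend to zero, a contradiction.

**Case 3: $k_i\ne0$ and $k_d>0$.** Theorem 2(a) provides an unbounded solution. $\square$

## 5. Conclusion

For nonlinearities satisfying Assumption 2 and $n\ge2$, the ratio $\Gamma$ decides whether scalar PID gains can globally regulate every manipulator satisfying Assumption 1, provided that $\Gamma$ has a limit. The threshold is already attained by a revolute mechanism with two motors. In particular, with linear proportional and derivative terms, the saturated integrands of earlier designs cannot be replaced by any unbounded function in this class. We have not treated damping of quadratic or faster growth, or ratios with $\liminf\Gamma<\infty=\limsup\Gamma$.

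## References

Alvarez-Ramirez, J., Cervantes, I., and Kelly, R. (2000). PID regulation of robot manipulators: stability and performance. *Systems & Control Letters* 41.

Arimoto, S. (1995). Fundamental problems of robot control: Part I. *Robotica* 13.

Brännström, N., and Gelfreich, V. (2008). Drift of slow variables in slow-fast Hamiltonian systems. *Physica D* 237. arXiv:0710.1576.

Gelfreich, V., and Turaev, D. (2008). Unbounded energy growth in Hamiltonian systems with a slowly varying parameter. *Communications in Mathematical Physics* 283.

Hunt, T. J., and MacKay, R. S. (2003). Anosov parameter values for the triple linkage and a physical system with a uniformly chaotic attractor. *Nonlinearity* 16.

Kelly, R. (1998). Global positioning of robot manipulators via PD control plus a class of nonlinear integral actions. *IEEE Transactions on Automatic Control* 43(7).

Kourganoff, M. (2016). Anosov geodesic flows, billiards and linkages. *Communications in Mathematical Physics* 344. arXiv:1503.04305.

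Loría, A., Lefeber, E., and Nijmeijer, H. (2000). Global asymptotic stability of robot manipulators with linear PID and PI²D control. *Stability and Control: Theory and Applications* 3(2).

Magalhães, M. L. S., and Pollicott, M. (2013). Geometry and dynamics of planar linkages. *Communications in Mathematical Physics* 317.

Tomei, P. (1991). Adaptive PD controller for robot manipulators. *IEEE Transactions on Robotics and Automation* 7(4).

Ważewski, T. (1947). Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Annales de la Société Polonaise de Mathématique* 20.

Zhao, C., Zhu, J., and Guo, L. (2026a). On global regulatability of robot manipulators by classical PID. arXiv:2609.01207.

Zhao, C., Zhu, J., and Guo, L. (2026b). Necessary and sufficient criteria for global PID regulation of nonlinear uncertain systems. arXiv:2610.32703.
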